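# How many penalty multipliers does extended duality need?

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended duality of Chen and Chen gives each of the $N$ constraints of a nonlinear program its own penalty multiplier, so that the duality gap can be closed with less penalty. We ask how many of these multipliers are needed to obtain the whole reduction. For convex problems with $n$ continuous and $k$ integer variables that admit an exact penalty, the worst-case answer is exactly $(n+1)2^k-1$, however large $N$ is. This follows from a theorem on arbitrary domains that bounds the support of every extreme exact multiplier vector by a Helly number. The same argument extends the Bohnenblust–Karlin–Shapley theorem on convex games to such domains. For nonconvex problems with Lipschitz data on compact domains, we give a sharp bound in terms of the number of global minimizers of the penalty functions.

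We then study deterministic searches that minimize the penalty function globally and never exceed $R>1$ times a given sufficient total penalty. For convex continuous problems, with $n$ and $R$ fixed, $(n+o(1))\log_R N$ minimizations are sufficient and, in the worst case, necessary. With integer variables, our bounds agree asymptotically within a factor of two.

**Keywords** Extended duality · Exact penalty · Mixed-integer programming · Helly number · Oracle complexity

## 1 Introduction

We consider the problem

$$(P)\qquad \min_{z\in Z} f(z)\quad\text{subject to}\quad h(z)=0,\quad g(z)\le 0,$$

with $N$ constraints in total. We assume throughout that it is feasible and that its optimal value $f^*$ is finite. The set $Z$ is arbitrary unless specified. We call $(P)$ *convex* if $Z=K\cap(\mathbb R^n\times\mathbb Z^k)$ for a convex set $K$, the functions $f$ and $g_j$ are convex on $K$, and $h$ is affine.

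Let $v(z)=(|h(z)|,g^+(z))\in\mathbb R^N_+$ be the vector of violations. The $\ell_1^m$-penalty function and the extended dual function of Chen and Chen [10] are

$$L(z,\lambda)=f(z)+\lambda^Tv(z),\qquad q(\lambda)=\inf_{z\in Z}L(z,\lambda)\le f^*.$$

A vector $\lambda\ge0$ is *exact* if $q(\lambda)=f^*$. The exact vectors form a closed convex set $E$ with $E+\mathbb R^N_+=E$. When $E\neq\emptyset$, we write $B^*=\min_{\lambda\in E}\|\lambda\|_1$ for the least total penalty.

The argument in [10] for using $N$ multipliers is that one common multiplier wastes penalty. This raises a question: *how many nonzero multipliers does it take to reach $B^*$?* For smooth convex continuous problems, Lagrange multipliers and Carathéodory's theorem suggest the answer $n$. With integer variables that argument is unavailable. Helly-type theorems supply a small subsystem with the same optimal value, but such a subsystem may need a much larger penalty.

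We obtain three results.

First, if the sublevel sets of the penalty functions have Helly number at most $H$, every extreme point of $E$ has at most $H-1$ nonzero entries (Theorem 3.1). For convex problems with $E\ne\emptyset$, the value $B^*$ is therefore attained with $(n+1)2^k-1$ multipliers. This number is best possible even for linear data.

Second, consider nonconvex problems with Lipschitz data on compact domains. If no penalty function has more than $p$ global minimizers, the corresponding sharp bound is $(n+1)p-1$ (Theorem 3.3).

Third, a search can exploit this sparsity. Given $B\ge B^*$, for fixed $H$ and $R>1$, it solves $(P)$ with at most $(H-1+o(1))\log_RN$ global minimizations of $L$, each with total penalty at most $RB$ (Theorem 4.1). Among deterministic searches, the constant is optimal for convex continuous problems and within a factor of two for convex mixed problems (Theorem 4.2).

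## 2 Related previous work

### 2.1 Exact penalties

The existence of exact multipliers is governed by calmness of the value function [9]. For mixed-integer linear and convex problems, existence results are given in [15, 7]. These works use one penalty parameter.

Theorem 3.7 of [10] compares that parameter with a minimum multiplier vector. In general $E$ has no least element, as duplicating a constraint shows, so we study all its extreme points. We also do not use the existence theorems of [10]. Indeed, minimizing $-x^2$ on $[-1,1]$ subject to $x^4=0$ satisfies the constraint qualification given there, yet has $E=\emptyset$.

### 2.2 Helly numbers and sparse certificates

The Helly number $H(S)$ of $S\subseteq\mathbb R^d$ is the least $H$ such that finitely many convex sets have a common point in $S$ whenever every $H$ or fewer of them do. Doignon [14], Bell [6] and Scarf [19] proved that $H(\mathbb Z^k)=2^k$. More generally [17, 2],

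$$H(\mathbb R^n\times\mathbb Z^k)=(n+1)2^k. \tag{1}$$

Applying the Helly property to the sets $\{f+B^*v_i<f^*\}$ gives an exact vector with at most $H$ nonzero entries. However, this bounds its total only by $HB^*$.

Baes, Oertel and Weismantel [3] certify mixed-integer optimality with up to $2^k$ points, each carrying its own multiplier vector. Basu et al. [4] relate the size of such certificates to Helly numbers. Preserving a value and a subgradient of $L$ at $2^k$ points imposes $(n+k+1)2^k$ linear conditions on $\lambda$. Our theorem loses nothing in either the total or the count, and it needs no subgradients.

The closest predecessor is the theorem of Bohnenblust, Karlin and Shapley [8]. In a game whose payoff is convex in a variable ranging over a compact convex subset of $\mathbb R^n$, the maximizing player needs at most $n+1$ pure strategies. The convex continuous case of our sparsity theorem is thus essentially classical. To our knowledge, the integer, mixed and general cases are new. Lemma 3.1 adapts Hoffman's description of Helly numbers [17], and Lemma 3.2 uses the standard maximal-volume device (see [16]).

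### 2.3 Reweighting methods

Clarkson's algorithm [11] finds a determining subsystem in an expected $O(H\log N)$ rounds. It solves constrained subproblems and does not control penalties. Our update rule is Cover's universal portfolio [12] with a prior on sparse vectors, analyzed as by Cover and Ordentlich [13]. Our lower bound combines nested sets, as in online covering [1], with one hard instance per integer fiber, as in [5].

## 3 Theory of sparse extended duality

### 3.1 Problems with a finite Helly number

**Definition 3.1** Let $H\ge1$. A list $\Phi=(\varphi_1,\dots,\varphi_M)$ of real functions on $Z$ has *Helly number at most $H$* if every finite family of sets of the form

$$\{z\in Z: a^T\Phi(z)\le t\},\qquad a\in\mathbb R^M_+,\ t\in\mathbb R, \tag{2}$$

has a common point whenever each subfamily with at most $H$ members does. The Helly number of $(P)$ is that of $(f,v_1,\dots,v_N)$.

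Replacing the functions in a list by nonnegative combinations of them preserves this property.

**Lemma 3.1** *Let $\Phi$ have Helly number at most $H$, and let $z_0,\dots,z_H\in Z$. There are a point $\bar z\in Z$ and a row-stochastic matrix $(\pi_{ji})$ with zero diagonal such that*

$$\Phi(\bar z)\le\sum_{i=0}^H\pi_{ji}\Phi(z_i),\qquad j=0,\dots,H.$$

*Proof* The polyhedron $Q_j=\operatorname{conv}\{\Phi(z_i):i\ne j\}-\mathbb R^M_+$ is defined by finitely many inequalities with nonnegative normals. Hence $\Phi^{-1}(Q_j)$ is a finite intersection of sets of the form (2), each containing every $z_i$ with $i\neq j$.

Any $H$ of these sets come from at most $H$ of the $H+1$ indices $j$, so they share some $z_i$. Therefore all of them share a point $\bar z$, and $\Phi(\bar z)\in Q_j$ for every $j$. □

The next lemma converts this intersection property into an approximate linear dependence.

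**Lemma 3.2** *Let $\Phi$ have Helly number at most $H$, and suppose that $G=\sum_{i=1}^M\varphi_i-t$ is nonnegative on $Z$. For every set $I$ of $H$ indices there is a Euclidean unit vector $(\gamma,c)\in\mathbb R^I\times\mathbb R$ such that*

$$\Big|\sum_{i\in I}\gamma_i\varphi_i(z)+c\Big|\le 2H\,G(z)\qquad\text{for all }z\in Z. \tag{3}$$

*Proof* Fix $\epsilon>0$ and put

$$u(z)=\frac{(\Phi_I(z),1)}{G(z)+\epsilon}\in\mathbb R^{H+1}.$$

*Part (a)* We show that among any $H+1$ vectors $u(z_0),\dots,u(z_H)$, one lies within distance $2H$ of the span of the others. Take $\bar z$ and $\pi$ from Lemma 3.1, and set

$$d_j=\sum_i\pi_{ji}\Phi(z_i)-\Phi(\bar z),\qquad a_{ji}=\pi_{ji}(G(z_i)+\epsilon),\qquad A=\max_{j,i}a_{ji}>0.$$

Since $d_j\ge0$, its $\ell_1$-norm is the sum of its entries. As $G(\bar z)\ge0$ and $\pi_{jj}=0$,

$$\|d_j\|_1=\sum_i\pi_{ji}G(z_i)-G(\bar z)\le HA\qquad\text{for every }j.$$

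Now choose $j,l$ with $a_{jl}=A$. Then

$$\sum_i(a_{ji}-a_{li})\,u(z_i)=\big((d_j-d_l)_I,\,0\big).$$

The right side has Euclidean norm at most $2HA$. On the left, $u(z_l)$ has coefficient $A$, because $a_{ll}=0$. Dividing by $A$ proves the claim.

*Part (b)* Let $F\subseteq Z$ be finite. We show that $u(F)$ lies within distance $2H$ of a hyperplane through the origin. This is clear if $u(F)$ does not span $\mathbb R^{H+1}$.

Otherwise, choose $z_0,\dots,z_H\in F$ to maximize $|\det(u(z_0),\dots,u(z_H))|$. By part (a), some $u(z_l)$ is within distance $2H$ of the hyperplane spanned by the others. No vector in $u(F)$ is farther from this hyperplane, since substituting it for $u(z_l)$ would increase the absolute determinant.

*Part (c)* A unit normal $(\gamma,c)$ of this hyperplane satisfies

$$|\gamma^T\Phi_I(z)+c|\le2H(G(z)+\epsilon)\qquad\text{for all }z\in F.$$

As $F$ and $\epsilon$ vary, these conditions define closed subsets of the unit sphere with the finite intersection property. Any common point satisfies (3). □

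**Theorem 3.1** (Sparse extended duality) *Suppose that $(P)$ has Helly number at most $H$ and that $E\ne\emptyset$. Then:*

*(a) Every extreme point of $E$ has at most $H-1$ nonzero entries.*

*(b) Every $\lambda\in E$ is coordinatewise at least a convex combination of exact vectors with at most $H-1$ nonzero entries.*

*(c) For every $w\in\mathbb R^N$ with positive entries, $\min_{\lambda\in E}w^T\lambda$ is attained with at most $H-1$ nonzero entries. In particular, so is $B^*$.*

*Proof* Let $\lambda\in E$ be positive on a set $I$ of $H$ indices. Apply Lemma 3.2 to the list $(f,\lambda_1v_1,\dots,\lambda_Nv_N)$ with $t=f^*$. It gives a unit vector $(\gamma,c)$ with

$$\Big|\sum_{i\in I}\gamma_i\lambda_iv_i(z)+c\Big|\le2H\,\big(L(z,\lambda)-f^*\big)\qquad\text{for all }z\in Z. \tag{4}$$

At feasible points this reads $|c|\le2H(f(z)-f^*)$. Hence $c=0$ and $\|\gamma\|_2=1$. Extend $\gamma$ by zero outside $I$, and define

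$$\lambda_i^\pm=\lambda_i\Big(1\pm\frac{\gamma_i}{2H}\Big). \tag{5}$$

These two vectors are distinct and nonnegative, and (4) gives $L(\cdot,\lambda^\pm)\ge f^*$. Their midpoint $\lambda$ is therefore not extreme, which proves (a).

A closed convex set without lines is the sum of the convex hull of its extreme points and its recession cone [18, Theorem 18.5]. The recession cone of $E$ is $\mathbb R_+^N$, so (b) follows. The minimum in (c) exists because the sublevel sets of $w^T\lambda$ in $E$ are compact. Applying (b) to a minimizer proves (c). □

Lemma 3.2 also extends the theorem of [8]. Write $\Delta_M$ for the probability simplex in $\mathbb R^M$.

**Theorem 3.2** *Let $\Phi$ have Helly number at most $H$ on a nonempty set $Z$. If*

$$t=\sup_{a\in\Delta_M}\ \inf_{z\in Z}a^T\Phi(z)$$

*is finite, then the supremum is attained by a vector with at most $H$ nonzero entries.*

*Proof* The inner infimum is concave and upper semicontinuous in $a$. Its maximizers thus form a nonempty compact convex set. Let $a$ be an extreme point of this set, and suppose that $a$ is positive on a set $J$ of $H+1$ indices. Put $G=a^T\Phi-t$, so that $\inf G=0$.

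For each $j\in J$, apply Lemma 3.2 to $(a_i\varphi_i)_i$ with $I=J\setminus\{j\}$. We obtain $(\gamma^j,c^j)$ with $\gamma^j$ supported on $J\setminus\{j\}$. Moreover $\gamma^j\ne0$, since otherwise (3) and $\inf G=0$ would force $c^j=0$ as well.

The vectors $\gamma^j$ cannot all be proportional, because the $j$th one vanishes at $j$. A suitably scaled linear combination $(\gamma,c)$ therefore satisfies

$$0<\|\gamma\|_\infty\le1,\qquad \sum_ia_i\gamma_i=0,\qquad \Big|\sum_i\gamma_ia_i\varphi_i+c\Big|\le G.$$

The vectors $a_i^\pm=a_i(1\pm\gamma_i)$ lie in $\Delta_M$ and satisfy $(a^\pm)^T\Phi\ge t\mp c$. Maximality of $t$ gives $c=0$. Both vectors are then maximizers, contradicting the extremality of $a$. □

### 3.2 Convex discrete and mixed problems

If $(P)$ is convex, each set (2) is the intersection of $\mathbb R^n\times\mathbb Z^k$ with a convex set. By (1), we obtain the following.

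**Corollary 3.1** *For a convex problem with $E\ne\emptyset$, Theorem 3.1 holds with $H=(n+1)2^k$.*

In the same way, $H(S)-1$ multipliers suffice for convex data when $\mathbb R^n\times\mathbb Z^k$ is replaced by any $S\subseteq\mathbb R^d$. For closed $S$ this is best possible.

**Proposition 3.1** *Let $S\subseteq\mathbb R^d$ be closed, with $2\le H=H(S)<\infty$. There is a problem with convex data, on the intersection of $S$ with a polytope, for which $E\neq\emptyset$ and every exact vector has $H-1$ nonzero entries.*

*Proof* By minimality of $H$, there are convex sets $C_0,\dots,C_{H-1}$ with no common point in $S$, and points $z_j\in S\cap\bigcap_{i\ne j}C_i$. Put $K_j=\operatorname{conv}\{z_i:i\ne j\}\subseteq C_j$ and $Z=S\cap\operatorname{conv}\{z_0,\dots,z_{H-1}\}$. For $t\ge0$, let $\theta(t)$ be the optimal value of the problem with

$$f=\operatorname{dist}(\cdot,K_0),\qquad g_j=\operatorname{dist}(\cdot,K_j)-t,\quad j=1,\dots,H-1.$$

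The function $\theta$ is nonnegative and nonincreasing. By compactness of $Z$, it is positive for small $t$. Fix such a $t>0$ at which $\theta$ is differentiable. There is then $c\ge0$ with $\theta(t+u)\ge\theta(t)-cu$ for all $u\ge0$. Taking $u=\max_jg_j^+(z)$ shows that $c\mathbf 1\in E$.

For $j\ge1$, the point $z_j$ has $f(z_j)=0<\theta(t)$ and satisfies every constraint other than the $j$th. Thus every exact vector has $\lambda_j>0$. □

### 3.3 Nonconvex problems

A nonconvex problem need not have a finite Helly number. In the setting of [10], the number of multipliers is still controlled by the global minimizers of the penalty functions.

**Theorem 3.3** *Let $Z=X\times Y$, with $X\subset\mathbb R^n$ compact and $Y$ finite. Let $f$ be continuous and $v$ Lipschitz in $x$, and let $E\neq\emptyset$. If an extreme point $\lambda^\circ$ of $E$ has $s$ nonzero entries, then there are vectors $\lambda\ge0$ arbitrarily close to $\lambda^\circ$ for which $L(\cdot,\lambda)$ has at least $(s+1)/(n+1)$ global minimizers.*

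*Consequently, if no $L(\cdot,\lambda)$ with $\lambda\ge0$ has more than $p$ global minimizers, the conclusions of Theorem 3.1 hold with $H=(n+1)p$.*

*Proof* The first claim is trivial for $s\le n$, so let $s>n$. Fix the multipliers outside the support of $\lambda^\circ$ at zero, and regard $E$ and $q$ as defined in $\mathbb R^s$. Exposed points are dense among the extreme points of a closed convex set [18, Theorem 18.6]. We may thus assume that $\lambda^\circ$ is the unique minimizer over $E$ of some linear function $w^T\lambda$.

Let $\ell$ be the largest integer with $(n+1)\ell-1<s$, and let $V$ be the set of convex combinations of $\ell$ points of $v(Z)$. This set is a finite union of Lipschitz images of $X^\ell\times\Delta_\ell$. It therefore has measure zero in $\mathbb R^s$, and we can choose $w_j\to w$ with $w_j/j\notin V$.

Let $\lambda^j$ maximize $q(\lambda)-w_j^T\lambda/j$ over a fixed closed ball centered at $\lambda^\circ$ inside the positive orthant. Comparison with $\lambda^\circ$ gives

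$$0\le f^*-q(\lambda^j)\le w_j^T(\lambda^\circ-\lambda^j)/j.$$

Every limit point $\lambda$ of this sequence is thus exact and satisfies $w^T\lambda\le w^T\lambda^\circ$. Hence $\lambda^j\to\lambda^\circ$.

For large $j$, the point $\lambda^j$ is interior to the ball, so $w_j/j$ is a supergradient of $q$ there. By Danskin's formula,

$$w_j/j\in\operatorname{conv}\{v(z):z\text{ minimizes }L(\cdot,\lambda^j)\}.$$

Since $w_j/j\notin V$, there are at least $\ell+1\ge(s+1)/(n+1)$ minimizers. This proves the first claim, and with it conclusion (a) for $H=(n+1)p$. Conclusions (b) and (c) follow from (a) as before. □

Thus, if the least penalty requires many multipliers, the penalty functions near it include some with many tied global minima.

### 3.4 Illustrative examples

*Example 3.1* Corollary 3.1 and Theorem 3.3 are sharp. Let $X=[-n,n]^n$, and let $Y\subseteq\{0,1\}^k$ have $p$ elements, including $0$. The Hamming distance from $y$ to $u\in\{0,1\}^k$ is the affine function

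$$D_u(y)=\sum_{l:\,u_l=0}y_l+\sum_{l:\,u_l=1}(1-y_l).$$

Write $x_0=-\sum_{j=1}^nx_j$ and $M=n^2+1$. Minimize $f=x_0-MD_0(y)$ subject to

$$x_j-MD_0(y)\le0\quad(1\le j\le n),\qquad 1+x_j-MD_u(y)\le0\quad(u\in Y\setminus\{0\},\ 0\le j\le n).$$

There are $(n+1)p-1$ constraints, and one involving $D_u$ can be violated only at $y=u$. At $y\ne0$ the total violation is at least $1$, because $\sum_{j=0}^nx_j=0$. At $y=0$ we have $f\ge-\sum_{j\ge1} x_j^+$. Hence $f^*=0$ and $E\ne\emptyset$.

Each constraint is the only one violated at some point with $f<0$. For the first group, take $(e_j,0)$. For the second, take $y=u$ and $x_i=-1$ for all $i\in\{0,\dots,n\}\setminus\{j\}$. Every exact vector therefore has full support.

With $p=2^k$, this linear problem attains the bound of Corollary 3.1. Adding $\epsilon\|x\|^2$ to $f$, for small $\epsilon>0$, preserves the properties above and leaves each penalty function with at most $p$ minimizers. This attains the bound of Theorem 3.3.

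*Example 3.2* A Helly property of the constraints alone is not enough. Let $Z=[0,1]$, $f=-x$ and $0<\epsilon<1$. Put $b_1=0$ and $b_i=\epsilon^{N+1-i}$ for $2\le i\le N+1$, and take the quasiconvex constraints

$$g_i(x)=2\sqrt{b_{i+1}(x-b_i)^+}\le0,\qquad i=1,\dots,N.$$

The first one alone defines the feasible set $\{0\}$. Since $g_i(x)\ge x$ on $[2b_i,2b_{i+1}]$, we have $B^*\le N$.

At $x=b_{i+1}$, however, $g_j=0$ for $j>i$ and $g_j\le2\sqrt\epsilon\,x$ for $j<i$. An exact vector with $\lambda_i=0$ must therefore have total at least $1/(2\sqrt\epsilon)$. Omitting any one multiplier can thus cost an arbitrarily large factor, even with one variable.

### 3.5 Consequences for penalty reduction

The comparison in [10] concerns exact vectors $\lambda\le c\mathbf 1$, whose penalty functions lie pointwise below the $\ell_1$-penalty with parameter $c$.

**Corollary 3.2** *Let $(P)$ have Helly number at most $H$.*

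*(a) If $c\mathbf 1\in E$, then some minimizer of $\|\lambda\|_1$ over $E\cap[0,c]^N$ has all but at most $H-1$ of its entries in $\{0,c\}$.*

*(b) For $B>0$, the bound $\sup\{q(\lambda):\lambda\ge0,\ \|\lambda\|_1\le B\}$, if finite, is attained with at most $H$ nonzero multipliers. This holds even if $E=\emptyset$.*

*Proof* For (a), take a minimizer that is an extreme point of $E\cap[0,c]^N$. If $H$ of its entries were in $(0,c)$, a short piece of the segment with endpoints (5) would contradict extremality. For (b), we may take $\|\lambda\|_1=B$ because $q$ is nondecreasing. Now apply Theorem 3.2 to $\varphi_i=f+Bv_i$. □

So the best reduction of an exact $\ell_1$-penalty consists of switching some constraints off and retuning at most $H-1$ others.

## 4 Searching for small exact penalties

A *dual search* accesses the objective and constraints only through penalized subproblems. In round $t$ it chooses $\lambda^t\ge0$. It then receives a global minimizer $z_t$ of $L(\cdot,\lambda^t)$, which we assume exists, with the values of $f,h,g$ at $z_t$. If $z_t$ is feasible, it is optimal and $\lambda^t$ is exact. The search is given $R>1$ and a positive number $B\ge B^*$, and it must keep $\|\lambda^t\|_1\le RB$.

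Raising multipliers in proportion to violations, the basic step in [10], does not ensure such a budget. Take $Z=\{0,1\}$, $f=-z$, $g_1=z$, and $g_i=z/\sqrt N$ for $i\ge2$. Then $B^*=1$, but an exact vector proportional to $v(1)$ has total at least $\sqrt N/2$.

### 4.1 Sparse dual search

Let $H\ge2$ and $s=\min(N,H-1)$. Let $\mu$ be the following probability measure on $\Delta_N$. Half of its mass is at the barycenter. The other half is divided equally among the faces with $s$ vertices and is uniform on each.

> **procedure** Sparse_Dual_Search$(B,R)$
> 1. $W_0\equiv1$;
> 2. **for** $t=1,2,\dots$ **do**
> 3. $\quad\lambda^t\leftarrow RB\int w\,W_{t-1}(w)\,d\mu\ \big/\int W_{t-1}(w)\,d\mu$;
> 4. $\quad z_t\leftarrow$ a global minimizer of $L(\cdot,\lambda^t)$;
> 5. $\quad$**if** $v(z_t)=0$ **then return** $z_t$;
> 6. $\quad W_t(w)\leftarrow W_{t-1}(w)\cdot w^Tv(z_t)$.

The atom at the barycenter keeps the denominators positive, and $\|\lambda^t\|_1=RB$ in every round. We count subproblems only, and not the cost of evaluating these polynomial integrals.

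**Theorem 4.1** *Let $(P)$ have Helly number at most $H$, with $E\ne\emptyset$ and $B^*\le B$. If the first $T$ minimizers are infeasible, then*

$$R^T\le2\binom Ns\binom{T+s-1}{s-1}. \tag{6}$$

*For fixed $H$ and $R$, the procedure therefore returns a global solution within $(H-1)\log_RN+O(\log\log N)$ rounds.*

*Proof* By Theorem 3.1, there is a point $w^*$ in a face $F$ of $\Delta_N$ with $s$ vertices such that $Bw^*\in E$. For $t\le T$,

$$L(z_t,\lambda^t)=q(\lambda^t)\le f^*\le L(z_t,Bw^*).$$

Put $A_t=\int W_t\,d\mu>0$. Then $(\lambda^t)^Tv(z_t)=RB\,A_t/A_{t-1}$, so the inequality becomes $RA_t/A_{t-1}\le (w^*)^Tv(z_t)$. Multiplying over $t$ gives

$$R^TA_T\le W_T(w^*). \tag{7}$$

On $F$, the polynomial $W_T$ is a nonnegative combination of monomials $w^\nu$ of degree $T$. The mean of $w^\nu$ over $F$ is $(s-1)!\,\nu!/(T+s-1)!$, while $(w^*)^\nu\le\nu!/T!$ by the multinomial theorem. Hence

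$$W_T(w^*)\le2\binom Ns\binom{T+s-1}{s-1}A_T.$$

Together with (7), this proves (6). The right side of (6) is at most $2N^s(T+1)^{s-1}$, which gives the last claim. □

### 4.2 A lower bound

**Theorem 4.2** *Fix $R>1$ and $n,k$ with $n+k\ge1$. Let $\kappa=n2^k$ if $n\ge1$, and $\kappa=2^{k-1}$ if $n=0$. For every deterministic dual search, there are convex problems with $N$ inequality constraints and $B^*\le B=\kappa$ on which its first $(\kappa-o(1))\log_RN$ multiplier vectors are all inexact, as $N\to\infty$. For $n=0$, the range of one integer variable depends on $N$.*

For $H=(n+1)2^k$ we have $H-1<2\kappa$, and $H-1=\kappa=n$ when $k=0$.

*Proof* Assume first that $n\ge1$. Fix a rational $\delta\in(0,1)$ and a number $\theta\in(0,1]$.

*Part (a): the problems.* Choose a rational $\xi_1\in(0,\delta/(2R\kappa)]$, and put $\rho_t=\xi_t^2/2$ and $\xi_{t+1}=\delta\rho_t/2$. Define the convex functions

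$$\psi_t(\sigma)=\sigma^2-\big((\xi_t-\sigma)^+\big)^2,\qquad\psi_\infty(\sigma)=\sigma^2.$$

Let $Z=[0,1]^n\times\{0,1\}^k$, $\sigma=\sum_jx_j$ and $f=-\sigma$. Divide the $N$ indices into $\kappa$ blocks of size at least $\lfloor N/\kappa\rfloor$, labeled by the pairs $b=(j,u)\in\{1,\dots,n\}\times\{0,1\}^k$. For an index $i$ in block $(j,u)$, set

$$g_i(x,y)=x_j+\psi_{\tau(i)}(\sigma)-D_u(y).$$

An adversary chooses the values $\tau(i)$ during the search. An index is *alive* until it is retired in some round $t$, which sets $\tau(i)=t$. Indices that are never retired have $\tau(i)=\infty$, and every block will contain one.

Putting multiplier $1$ on one such index per block gives a penalty of at least $\sigma$ everywhere. As $x=0$ is feasible, $f^*=0$ and $B^*\le\kappa$.

*Part (b): one round.* Suppose that, after seeing $\lambda^t$, the adversary retires indices so that the alive multipliers in some block $(j,u)$ sum to at most $1-\delta$. Consider the point $(\rho_te_j,u)$.

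- A constraint retired in round $\tau\le t$ has $g_i\le\rho_t+2\xi_\tau\rho_t-\xi_\tau^2\le2\rho_t-\xi_t^2=0$.
- An alive constraint of block $(j,u)$ has violation at most $\rho_t+\rho_t^2$.
- Every other alive constraint has violation at most $\rho_t^2$.

Whatever the adversary does later, it follows that

$$q(\lambda^t)\le-\delta\rho_t+R\kappa\rho_t^2\le-\xi_{t+1}<0.$$

So $\lambda^t$ is inexact. Since $L\ge-\sigma$, every minimizer has $\sigma\ge\xi_{t+1}$. In that region $\psi_\tau=\psi_\infty$ for all $\tau>t$. The minimizers and the values reported at them are thus independent of later choices, and the adversary can answer consistently.

*Part (c): the number of rounds.* Put $R'=R/(1-\delta)^2$ and $N_0=R\kappa/(\delta(1-\delta))$. At the start of a round, let block $b$ have $N_b$ alive indices, whose multipliers sum to $(1-\delta)^2a_b$. The average of the $a_b$ is at most $R'$. Suppose that every $N_b\ge N_0$.

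If some $a_b\le1$, the adversary retires nothing. Otherwise it picks a block attaining

$$\eta=\min_bN_b^{-\theta}(a_b^\theta-1),$$

and in that block keeps only the $\lceil N_b/a_b\rceil$ alive indices with the smallest multipliers. These multipliers sum to at most $(1-\delta)^2+R\kappa/N_0=1-\delta$, as part (b) requires.

This step increases $\Psi=\sum_bN_b^{-\theta}$ by at most $\eta$. The function $1/(a^\theta-1)$ is convex and decreasing for $a>1$, so before the step

$$\Psi\ge\eta\sum_b\frac1{a_b^\theta-1}\ge\frac{\eta\,\kappa}{(R')^\theta-1}.$$

Each round therefore multiplies $\Psi$ by at most $\exp\big(((R')^\theta-1)/\kappa\big)$. Initially $\Psi\le\kappa\lfloor N/\kappa\rfloor^{-\theta}$, and all $N_b\ge N_0$ as long as $\Psi\le N_0^{-\theta}$. For large $N$, the adversary can thus play for

$$T=\left\lfloor\kappa\,\frac{\theta\ln(\lfloor N/\kappa\rfloor/N_0)-\ln\kappa}{(R')^\theta-1}\right\rfloor$$

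rounds. Letting $N\to\infty$ and then $\delta,\theta\to0$ proves the claim for $n\ge1$.

For $n=0$, use the construction with one variable $x$ and $k-1$ binary variables. Restrict $x$ to multiples of $1/M$, where $M$ is a common denominator of $\rho_1,\dots,\rho_T$. Then $Mx$ is the $k$th integer variable, and the argument is unchanged. □

## 5 Conclusions

When exact multipliers exist, a problem of Helly number $H$ obtains the full penalty reduction of extended duality from at most $H-1$ of them. For convex mixed-integer problems the sharp number is $(n+1)2^k-1$. For Lipschitz problems on compact domains, $2^k$ is replaced by the largest number of global minimizers of a penalty function.

For convex problems in fixed dimension, a dual search that is given a sufficient total penalty can stay within any fixed factor $R>1$ of it, using logarithmically many subproblems. The leading constant for deterministic searches is determined here for continuous problems. With integer variables it lies between $\kappa$ and $H-1$, and its exact value remains open in general.
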